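# The Transition Group Sets the Sample Complexity of State Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering a permutation automaton with $K$ states and $K$ symbols from state-labeled random sequences takes $\Theta(K^2\log K)$ transitions if the learner may return any consistent table. We show that one rule for choosing among consistent tables adapts to the structure of the target. Let the symbols act as distinct random elements of an unknown transitive group $\Gamma$, and return a consistent, rapidly mixing automaton whose transition group is smallest. First, suppose that the best learner that is told $\Gamma$ needs $m_\Gamma\le K^2/\log^{42}K$ transitions. Then this rule, which is told nothing, needs only $(1+o(1))m_\Gamma+O(K\log K)$. Second, for every primitive $\Gamma$ the optimal rate is $\Theta(K^2\log K/\mu)$, where $\mu$ is the minimal degree of $\Gamma$, and the same rule attains it. The known rate is the case $\mu=2$. Third, for random automata and fixed sequence length $T$, recovery has a sharp threshold at $\frac{3T}{2(T-2)}K^2\log K$.

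**Keywords:** sample complexity, state tracking, permutation automata, transitive groups, minimal degree

## 1. Introduction

A recurrent model that tracks state has to learn a transition table. *Structure, Not Size* (Anonymous; henceforth SNS) gives the rate $\Theta(K^2\log K)$ for recovering the table of a permutation automaton by empirical risk minimization (ERM). This is the time needed to visit nearly all $K^2$ cells, and it is the same for a group automaton as for a random one.

A learner that chooses carefully among consistent tables can do better. Balister et al. (2026) reconstruct the multiplication table of an unknown group from about $\frac13K\log K$ random entries. Their learner is promised a group table, which corresponds to a regular transition group. All other transitive groups lie between this case and the symmetric group. We ask how many transitions they require, and how much it costs not to know the group.

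Our main finding is that not knowing the group costs very little. Unless the optimal rate is already within a polylogarithmic factor of full coverage, a single learner essentially matches the best learner designed for the target's own group.

**Contributions.**

- **An adaptive sample-complexity theorem (Section 3).** Minimum-order ERM reproduces the whole learning curve of the best learner that knows $\Gamma$, after an explicit delay. The only restriction on the transitive group is $\log|\Gamma|\le K/\log^9K$.
- **A formula for primitive groups (Section 4).** The optimal rate is $\Theta(K^2\log K/\mu(\Gamma))$. It is $O(K^{3/2}\log K)$ unless $\Gamma$ is alternating or symmetric.
- **The sharp constant for random automata (Section 5).** At $T=16$, SNS places the constant in $[1,4.27]$ and leaves its value open. It equals $12/7$.

These results concern samples. We make no claim about running time or gradient descent.

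## 2. Setup

**The learning problem.** The state set $Q$ and the alphabet $\Sigma$ both have size $K$. An automaton is a tuple $\delta=(g_a)_{a\in\Sigma}$ of permutations of $Q$, called its *columns*. Symbol $a$ sends state $s$ to $sg_a$, and the pair $(s,a)$ is a *cell*. The columns generate the *transition group* $\langle\delta\rangle$.

For a transitive $\Gamma\le\mathrm{Sym}(Q)$, let $\mathcal A(\Gamma)$ be the set of automata whose columns are distinct elements of $\Gamma$. The *minimal degree* $\mu(\Gamma)$ is the least number of states moved by a nonidentity element. A *base* is a set of states fixed pointwise only by the identity. Logarithms are natural.

**Standing assumptions.**

(A1) *Target.* The target $\delta$ is uniform on $\mathcal A(\Gamma)$, for an arbitrary transitive $\Gamma$.

(A2) *Data.* Symbols are independent and uniform. Each sequence starts at a fixed state $s_0$, has length $T\ge6$, and is labeled by its states. We read the sequences as one stream and count transitions. Outside Section 5, $T$ may depend on $K$ or be infinite.

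Both families of SNS are covered. A regular $\Gamma$ gives a group automaton with its symbols renamed, and our learner is invariant under renaming. Taking $\Gamma=\mathrm{Sym}(Q)$ gives the random automaton, up to total variation distance $K^2/K!$.

**The learner.** Let $P_\delta$ be the average of the permutation matrices of the columns, and let $\Pi$ have all entries $1/K$. Call $\delta$ *mixing* if its columns are distinct and, in operator norm,
$$\|P_\delta-\Pi\|\le\lambda:=(2K)^{-1/5}.$$
*Minimum-order ERM* considers the mixing automata $\delta'$ consistent with the data and returns a uniformly random minimizer of $|\langle\delta'\rangle|$. Write $\hat p_\Gamma(m)$ for the probability that it returns $\delta$ after $m$ transitions.

**The benchmark.** Let $V_m$ count the members of $\mathcal A(\Gamma)$ consistent with the first $m$ transitions. The posterior is uniform on them. Hence the best learner that knows $\Gamma$, as a set of permutations of $Q$, succeeds with probability
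$$p_\Gamma(m)=\mathbb E[1/V_m].$$
Put $m_\Gamma=\min\{m:p_\Gamma(m)\ge1/2\}$.

## 3. Minimum-order ERM matches a learner that knows the group

**Theorem 1 (Upper bound)** *There is an absolute constant $C$ with the following property. Assume (A1), (A2) and $\log|\Gamma|\le K/\log^9K$. If*
$$u\ \ge\ u_\Gamma:=C\left(K\log K+K^{7/8}(\log|\Gamma|)^{9/8}\log^4K\right),$$
*then for every $m\ge0$,*
$$\hat p_\Gamma(m+u)\ \ge\ p_\Gamma(m)-CK^{-1/5}.$$

In particular, the delay is $O(K\log K)$ whenever $|\Gamma|\le\exp(K^{1/10})$.

*Proof sketch (full proof in Appendices B and C).* Weight each outcome by $1/V_m$. Under this weighting, a fixed rival group of order at most $|\Gamma|$ contributes at most one consistent automaton on average. A rival automaton with $\Delta$ wrong cells survives $u$ more transitions with probability $\exp(-\Omega(u\Delta/K^2))$. It therefore suffices to count rival groups at each distance from the target.

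At small distances, every rival group is conjugate to $\Gamma$ by a permutation of small support. At larger distances, listing the errors of every generator is too expensive, so we first specify a transitive subgroup. Few generators enlarge it by a large index. The others can be described cheaply, through extension theory or through a majority vote over short relations. ■

**Theorem 2 (Lower bound)** *For all large $K$ and every transitive $\Gamma$,*
$$m_\Gamma\ \ge\ \max\left\{\frac{K\log|\Gamma|}{2\log K},\ \frac{K^2\log K}{200\,\mu(\Gamma)}\right\}.$$

*Proof sketch (full proof in Appendix D).* The first bound counts label sequences. For the second, a column stays ambiguous until it is observed on the support of a given element of minimal degree. ■

**Corollary 3 (Optimality)** *If $m_\Gamma\le K^2/\log^{42}K$, then minimum-order ERM succeeds with probability at least $1/2-o(1)$ from*
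$$(1+o(1))\,m_\Gamma+O(K\log K)=O(m_\Gamma)$$
*transitions.*

*Proof.* Theorem 2 gives $\log|\Gamma|\le2K/\log^{41}K$, so Theorem 1 applies. The second term of $u_\Gamma$ is
$$CK\log|\Gamma|\left(\frac{\log|\Gamma|}{K}\right)^{1/8}\log^4K=O(m_\Gamma\log^{-1/8}K).$$
Since $\mu(\Gamma)\le K$, Theorem 2 also gives $K\log K=O(m_\Gamma)$. ■

Thus even the leading constant is optimal when $K\log K\ll m_\Gamma\le K^2/\log^{42}K$.

## 4. A minimal-degree formula for primitive groups

**Theorem 4 (Primitive groups)** *Uniformly over primitive groups $\Gamma$,*
$$m_\Gamma=\Theta\!\left(\frac{K^2\log K}{\mu(\Gamma)}\right),$$
*and minimum-order ERM succeeds with probability $1-o(1)$ from $O(K^2\log K/\mu(\Gamma))$ transitions. The same holds for regular groups, where $\mu(\Gamma)=K$.*

*Proof sketch (full proof in Appendix E).* A sample of $O(K\log K/\mu)$ random states is a base with probability at least $1-K^{-2}$. Observing a base in each column identifies the target when $\Gamma$ is known. Theorem 1 removes the need to know $\Gamma$, except for the alternating and symmetric groups, where coverage suffices. ■

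| Transition group | Minimal degree | Optimal rate |
|---|---|---|
| any regular group | $K$ | $\Theta(K\log K)$ |
| $\mathrm{AGL}_d(2)$ on $\mathbb F_2^d$ | $K/2$ | $\Theta(K\log K)$ |
| $S_q$ on $k$-subsets, $k$ fixed | $\Theta(K^{1-1/k})$ | $\Theta(K^{1+1/k}\log K)$ |
| $A_K$ or $S_K$ | $3$ or $2$ | $\Theta(K^2\log K)$ |

Every primitive group other than $A_K$ and $S_K$ has minimal degree $\Omega(\sqrt K)$ (Liebeck and Saxl, 1991). Its rate is therefore $O(K^{3/2}\log K)$, and the action on pairs attains this bound.

## 5. The sharp threshold for random automata

**Theorem 5 (Sharp constant)** *Fix $T\ge6$ and $\epsilon\in(0,1)$. Let $\Gamma=\mathrm{Sym}(Q)$ and*
$$m_0=\frac{3T}{2(T-2)}K^2\log K.$$
*After $(1+\epsilon)m_0$ transitions, the target is the only consistent permutation automaton with probability $1-o(1)$. After $(1-\epsilon)m_0$ transitions, every learner succeeds with probability $o(1)$.*

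*Proof sketch (full proof in Appendix F).* Ambiguity remains exactly when some column has two unseen cells. There are $\Theta(K^3)$ pairs of cells sharing a column, which gives the factor $3/2$. A constant fraction of the states cannot be reached from $s_0$ in one step. Only $T-2$ transitions of each sequence can leave these states, which gives the other factor. ■

## 6. Related work

**State tracking.** SNS introduced the problem and the coverage rate. Its lower bound exhibits ambiguity within the class of all permutation automata, so it does not preclude a learner that is faster on structured targets. Its upper bound uses exact uniformity of the state after one step. This holds for group automata but fails for random ones, and we use Lemma 7 in its place.

**Reconstructing groups.** The closest result is the hitting-time theorem of Balister et al. (2026) for independent entries of a group table. Within that model it is more precise than ours. Their proof also separates near rivals from far ones and eliminates the far ones with fresh samples. Theorem 1 covers non-regular actions, dependent samples and groups of nearly exponential order. In that range the enumeration of abstract groups is too weak, and Lemmas 10–12 replace it. Huh (2026) poses Cayley-table completion as a learning problem. Li (2026) studies learning one group element from its action, and Brysiewicz and Kim (2026) study recovering a permutation group in the presence of errors.

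**Methods.** Preferring a small group is a form of Occam's razor (Blumer et al., 1987). The majority vote in Lemma 11 adapts the self-correction idea of Blum et al. (1993). The principle that nearby actions are conjugate is familiar from permutation stability (Becker and Chapman, 2023). The base estimate in Theorem 4 rests on Kelsey and Roney-Dougal (2022), and Mastrogiacomo (2024) proves an analogous inequality for minimum bases.

## 7. Limitations and the open problem

The learner is an exhaustive search, and the proofs use the classification of finite simple groups. The columns are random elements of $\Gamma$, so adversarial generating sets are not covered. When $m_\Gamma=\Theta(K\log K)$ we obtain the right order but not the constant.

The main open case is that of imprimitive groups with $m_\Gamma>K^2/\log^{42}K$. There the coverage bound $O(K^2\log K)$ of Appendix E is optimal up to a polylogarithmic factor. We do not know whether one learner is optimal up to a constant factor throughout that range.

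## 8. Conclusion

The rate $K^2\log K$ is one end of a range that extends down to $K\log K$. The transition group determines where a target falls, and a learner can exploit that group without being told what it is.

## Appendix A. Mixing and bases

Throughout the appendices, $K$ is large and
$$L=\log K,\qquad n=\log|\Gamma|\ge L,\qquad \rho=\frac{K}{nL^2}.$$
Implied constants are absolute, except in Appendix F. Let $d(f,g)$ be the number of states on which two permutations differ. This metric is invariant under multiplication on either side and under inversion.

An object *costs* $x$ if it has at most $e^x$ possible values, given what has already been specified. A permutation within distance $r\ge1$ of a known one costs $O(rL)$. In a group of order at most $e^n$, subgroup chains have length at most $2n$, so every generating set contains one of size at most $2n$.

**Lemma 6** *Draw $j\ge4$ matrices without replacement from a finite family of real $K\times K$ matrices with sum zero and norms at most $2$. Their average $X$ satisfies $\mathbb E\|X\|^4=O(K/j^2)$.*

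*Proof.* Bound $\|X\|^4$ by $\mathrm{tr}(XX^\top XX^\top)$. This is an average of $j^4$ terms, each of size $O(K)$. If a draw occurs exactly once in a term, condition on the other draws in that term. Its conditional mean is minus their sum, divided by a number that is at least $j-3$.

Hence a term with three distinct draws has mean $O(K/j)$. Applying the argument twice, a term with four has mean $O(K/j^2)$. There are $O(j^2)$ terms with at most two distinct draws, $O(j^3)$ with three and $O(j^4)$ with four. ■

**Lemma 7 (Mixing)** *The target is mixing with probability $1-O(K^{-1/5})$. Every mixing automaton has the following properties.*

*(a) Given the past, the next $u\ge264$ transitions avoid a given set of $\Delta$ cells with probability at most $\exp(-u\Delta/(24K^2))$.*

*(b) For $X\subseteq Q$, at most $K|X|(|X|/K+\lambda)$ cells lead from $X$ into $X$.*

*(c) Any set of at least $0.9K$ columns contains $O(L)$ columns that generate a transitive group.*

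*Proof.* The permutation matrices of $\Gamma$ average to $\Pi$. Lemma 6 with $j=K$ and Markov's inequality give the first claim.

(a) Since $P_\delta^5-\Pi=(P_\delta-\Pi)^5$, every entry of $P_\delta^5$ is at least $1/(2K)$. Call six consecutive transitions within one sequence a *run*. Given everything before a run, its last transition uses any specified cell with probability at least $1/(2K^2)$. A window of $u$ transitions consists of full sequences and at most two partial ones. As $\lfloor T/6\rfloor\ge T/11$, it contains at least $u/11-2\ge u/12$ disjoint runs.

(b) This is the inequality $\mathbf 1_X^\top P_\delta\mathbf 1_X\le|X|^2/K+\lambda|X|$.

(c) By (b), a nonempty set of at most $K/2$ states is preserved by at most $0.6K$ columns. Suppose that the columns chosen so far generate a group with $c\ge2$ orbits. At least $c-1$ orbits have size at most $K/2$. By averaging, some available column fails to preserve at least $(c-1)/3$ of them. Adding it multiplies $c-1$ by at most $5/6$. ■

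**Lemma 8 (Bases)** *Let $H$ be a known transitive group of order at most $e^n$.*

*(a) If $H$ has a base of size $b$, then $\mu(H)\ge K/b$. One can take $b\le2n$.*

*(b) An element of $H$ within distance $r$ of a known permutation costs $O(1+rnL/K)$.*

*Proof.* A strictly decreasing chain of stabilizers gives a base $B$ with $b\le2n$. For uniform $h\in H$, the base $Bh$ meets a fixed set $X$ in $b|X|/K$ points on average. Every base meets the support of every nonidentity element, which proves (a).

For (b), divide all candidates by one of them. Each quotient moves at most $2r$ states. By Markov's inequality and averaging, there is a base $Bh$ on which at least half of the quotients move at most $8rn/K$ points. Those points and their images determine the quotient. So there are at most $2(K^2+1)^{8rn/K}$ candidates. ■

## Appendix B. Counting groups near the target

We use the following published facts.

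- **(F1)** There are $\exp(O(n^3))$ isomorphism types of groups of order at most $e^n$ (McIver and Neumann, 1987).
- **(F2)** Every finite simple group is generated by two elements (Aschbacher and Guralnick, 1984). There are at most two simple groups of each order (Kimmerle et al., 1990).
- **(F3)** For a given homomorphism $F\to\mathrm{Out}(N)$, there are at most $|H^2(F,Z(N))|$ equivalence classes of extensions with kernel $N$ and quotient $F$. Restriction to a Sylow $p$-subgroup is injective on the $p$-primary part of this cohomology group (Brown, 1982, IV.6 and III.10).

A group of order $p^a$ has a power-commutator presentation with at most $a^2$ relators. An extension of it by a module is determined by the values of these relators on lifted generators. Hence (F3) gives
$$|H^2(F,Z(N))|\le|N|^{(\log_2|F|)^2}.\tag{1}$$

**Lemma 9 (Small groups)** *Fix $j$ permutations $(g_a)_{a\in J}$ and an integer $r\ge1$. Let $G$ be transitive of order at most $e^n$. Suppose that $G$ contains elements $(f_a)_{a\in J}$ with $\sum_a d(f_a,g_a)\le3rj$ whose average permutation matrix is within $1/2$ of $\Pi$. Then $G$ costs $O(n^3+nj+rL)$.*

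*Proof.* Up to conjugacy in $\mathrm{Sym}(Q)$, the pair $(G,(f_a))$ is determined by the abstract group, a point stabilizer and $j$ elements. By (F1), these cost $O(n^3+nj)$. Fix a representative of the class. Call $\pi\in\mathrm{Sym}(Q)$ admissible if conjugating the representative by $\pi$ gives a pair that satisfies the hypotheses.

Let admissible $\pi,\pi'$ give tuples $f,f'$. Then $f'_a=\sigma^{-1}f_a\sigma$ with $\sigma=\pi^{-1}\pi'$. Let $X$ be the fixed set of $\sigma$, so that $|X|=K-d(\pi,\pi')$. If $s\in X$ and $sf_a\notin X$, then $sf'_a\ne sf_a$. Thus there are at most $6rj$ such pairs $(s,a)$. The spectral hypothesis gives at least
$$\frac{j|X|(K-|X|)}{2K}\ge\frac j4\min\{|X|,K-|X|\}.$$
So $\pi$ and $\pi'$ either agree on at most $24r$ states or differ on at most $24r$ states.

The values of $\pi$ on $24r+1$ prescribed states therefore confine it to a ball of radius $24r$, and $\pi$ costs $O(rL)$. If $24r\ge K$, specify $\pi$ outright. ■

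**Lemma 10 (Overgroups)** *Let $H$ be a known transitive group with $O(L)$ generators, and let $n\le K$. A group $G$ with $H\le G\le\mathrm{Sym}(Q)$ and $|G|\le e^n$ costs $O(Ln^{3/2}K^{1/2})$.*

*Proof.* **Step 1: automorphisms.** We first show that, for any $N\le\mathrm{Sym}(Q)$, the normalizer of $N$ in $\mathrm{Sym}(Q)$ induces at most $|N|^{O(L)}$ automorphisms of $N$.

Let $N'\le N$, and call an $N'$-orbit on $Q\times Q$ incomplete if it is not an $N$-orbit. At most half of the elements of $N$ preserve a given incomplete orbit. So some element moves at least half of the incomplete orbits, and adjoining it multiplies their number by at most $3/4$. Hence $O(L)$ elements generate a subgroup with the same orbits on $Q\times Q$ as $N$.

A permutation centralizes a group exactly when its graph is a union of that group's orbits on $Q\times Q$. Thus these $O(L)$ elements have the same centralizer as $N$, and their images determine an induced automorphism.

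**Step 2: a series.** Take an unrefinable series
$$1=N_0\triangleleft N_1\triangleleft\dots\triangleleft N_l=G$$
of subgroups normalized by $H$. Its list of indices costs $O(n^2)$. Suppose that $N=N_{i-1}$ is known, and put $M=N_i$, $F=M/N$ and $\nu=\log|F|$.

The group $F$ has no proper nontrivial $H$-invariant normal subgroup. It is therefore a direct power of a simple group, and the $H$-conjugates of one factor generate it. By (F2), $M$ is generated by $N$ and the $H$-conjugates of two permutations. So $M$ costs $O(KL)$.

**Step 3: a second description.** We claim that $M$ also costs $O(n\nu(\nu+L))$. The group $F$ has at most $2\nu$ generators. Specify the following in turn.

1. The isomorphism type of $F$. Given its order, this costs $O(\nu)$ by (F2).
2. The homomorphism $F\to\mathrm{Out}(N)$. This costs $O(\nu nL)$ by Step 1.
3. The extension class. This costs $O(\nu^2n)$ by (1), and determines $M$ as an abstract group containing $N$.
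4. The action of $H$ on $M$. It is known on $N$, so it suffices to give the images of at most $2\nu$ elements under $O(L)$ generators. This costs $O(\nu nL)$.
5. The stabilizer of $s_0$ in $Y=M\rtimes H$, which acts on $Q$ through the product map. The subgroup $Y_0=N\rtimes H$ has a known transitive action. The stabilizer in $Y$ contains the one in $Y_0$ with index $|F|$, so at most $2\nu$ further elements generate it. As $|Y|\le e^{2n}$, this costs $O(\nu n)$.

These data determine the action of $M$ on $Q$. Every state is $s_0y$ for a known $y\in Y_0$, and $s_0yx=s_0y'$ exactly when $yxy'^{-1}$ lies in the stabilizer.

**Step 4: summation.** Put $k=\sqrt{K/n}$. Use Step 2 when $\nu>k$ and Step 3 otherwise. The values of $\nu$ sum to at most $n$, so the total cost is
$$O\big(n^2+(n/k)KL+n^2(k+L)\big)=O(Ln^{3/2}K^{1/2}).\qquad■$$

**Lemma 11 (Self-correction)** *Let $H$ be a known transitive group of order at most $e^n$, and let $g$ be a known permutation. Let $k\ge1$ and $r\le K/(144k)$. A permutation $f$ with $d(f,g)\le r$ and $|\langle H,f\rangle:H|\le e^k$ costs $O(kL^2(1+rn/K))$.*

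*Proof.* Fix a list $R$ of $K^2$ elements of $H$ such that a uniform $z\in R$ has $\Pr[sz=s']\le2/K$ for all $s,s'$. A random list has this property by a Chernoff bound.

Consider words whose letters are $f$, the members of $R$ and the inverses of those members. Let $B_i$ be the set of cosets $wH$ with $w$ of length at most $i$. Since $|B_i|\le e^k$, there is an $i\le3k/\log2$ with
$$|B_{i+3}|\le2|B_i|.$$
For each $x\in B_{i+3}$, fix a word $w_x$ of length at most $i+3\le8k$ representing it. Let $\hat w_x$ be obtained by substituting $g$ for the letter $f$. Then $d(w_x,\hat w_x)\le8kr$.

Draw $z,z'\in R$ and $x\in B_i$ independently and uniformly. Define
$$y=z^{-1}fz'x\in B_{i+3},\qquad h=w_y^{-1}z^{-1}fz'w_x\in H,\qquad \hat f=z\,\hat w_y\,h\,\hat w_x^{-1}z'^{-1}.$$
Fix a state $s$. We have $s\hat f=sf$ provided that $w_x$ and $\hat w_x$ agree at $sfz'$, and that $w_y$ and $\hat w_y$ agree at $sz$.

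The first condition fails with probability at most $16kr/K$, because $z'$ is independent of $x$. For fixed $z,z'$, the map $x\mapsto y$ is injective. So the law of $(z,y)$ is at most twice the uniform law on $R\times B_{i+3}$, and the second condition fails with probability at most $32kr/K$. Therefore $\Pr[s\hat f=sf]\ge2/3$.

By Hoeffding's inequality and a union bound, there exist $O(L)$ draws whose majority vote equals $f$ at every state. It suffices to specify these draws. In each, $z,z'$ and the two formal words cost $O(kL)$. The element $h$ then lies within distance $17kr$ of the known permutation $\hat w_y^{-1}z^{-1}gz'\hat w_x$, so it costs $O(1+krnL/K)$ by Lemma 8(b). ■

**Lemma 12 (Large groups)** *Let $K^{1/5}<n\le K/L^9$, $\theta=(n/K)^{1/8}$ and $r\ge\rho$. Fix at most $2n$ permutations $g_a$. Let $G$ have order at most $e^n$ and be generated by permutations $f_a$ with $d(f_a,g_a)\le r$, of which some $O(L)$ generate a transitive group. Then $G$ costs $O(rn\theta^2L^2)$.*

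*Proof.* The hypotheses give
$$\theta\le1/L,\qquad n\theta^2\ge1,\qquad r\theta^2\ge1,\qquad rn/K\ge L^{-2}.$$
A subset of the indices costs $O(n)$, and the generators of the transitive subgroup $H$ cost $O(rL^2)$. Both costs are within the claimed bound.

If $r>K\theta^2/144$, Lemma 10 now specifies $G$ at cost $O(LKn\theta^4)=O(Lrn\theta^2)$.

Otherwise put $k=\theta^{-2}$. While some $f_a$ has $|\langle H,f_a\rangle:H|>e^k$, specify it at cost $O(rL)$ and adjoin it to $H$. This happens at most $n/k=n\theta^2$ times. Lemma 11, applied to the final $H$, specifies each remaining generator at cost
$$O(kL^4rn/K)=O(r\theta^6L^4)=O(r\theta^2).$$
There are at most $2n$ of them. ■

## Appendix C. Proof of Theorem 1 (upper bound)

Assume $n\le K/L^9$. Write $\delta_J$ for the columns of the target indexed by $J$.

**Lemma 13 (Elimination)** *Fix $J\subsetneq\Sigma$. Suppose that each value of $\delta_J$ determines a family of at most $\Phi$ permutation groups, each of order at most $|\Gamma|$. Let $\mathcal E$ be the event that $\delta$ is mixing and that some tuple $(f_a)_{a\notin J}$ of distinct elements of one of these groups satisfies both conditions below:*

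- *$\sum_{a\notin J}d(f_a,g_a)\ge\Delta$;*
- *the tuple agrees with $\delta$ on every cell of these columns visited in the first $m+u$ transitions.*

*Then*
$$\mathbb E[\mathbf 1_{\mathcal E}/V_m]\le\Phi K^{|J|}\exp\left(-\frac{u\Delta}{24K^2}\right).$$

*Proof.* Put $j=|J|$ and $\gamma=|\Gamma|$, and write $(x)_i$ for the falling factorial. Condition on $\delta_J$ and the first $m$ input symbols. The target is then uniform over $(\gamma-j)_{K-j}$ possibilities, and there are at most $\Phi\cdot(\gamma)_{K-j}$ candidate tuples $f$.

Fix $f$. If a target agrees with $f$ on the cells visited up to time $m$, then by induction on time it produces the same labels as the automaton $(\delta_J,f)$. All such targets thus produce the same data, so their weights $1/V_m$ sum to at most one. The weighted expected number of tuples surviving to time $m$ is therefore at most
$$\Phi\frac{(\gamma)_{K-j}}{(\gamma-j)_{K-j}}=\Phi\frac{(\gamma)_j}{(\gamma-K+j)_j}\le\Phi\left(\frac{\gamma}{\gamma-K+1}\right)^j\le\Phi K^j.$$
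Now condition on $\delta$ as well. Apply Lemma 7(a) to the wrong cells of each survivor at distance at least $\Delta$. ■

A *rival* is a mixing automaton $\delta'=(g'_a)$ with $|\langle\delta'\rangle|\le|\Gamma|$. Its column $a$ is *close* if $d(g_a,g'_a)\le\rho$. The rival is *near* if at least $0.9K$ columns are close, and *far* otherwise.

**Lemma 14 (Rigidity)** *With probability $1-e^{-\Omega(K)}$ over $\delta$, the following holds for every near rival $\delta'$. There is a permutation $\sigma$ moving at most $2\rho$ states such that $\langle\delta'\rangle=\sigma^{-1}\Gamma\sigma$, and $g'_a=\sigma^{-1}g_a\sigma$ for every close column.*

*Proof.* Let $G$ be generated by the close columns of $\delta'$. At most $2n$ of them suffice, indexed by a set $J$. The set $J$ costs $O(nL)$, and given $\delta_J$ the group $G$ costs $O(n\rho L)$. Both costs are $o(K)$.

Fix $J$, $\delta_J$ and one such $G$. Let $A$ be the set of elements of $\Gamma$ within distance $\rho$ of $G$. A near rival giving rise to $G$ forces at least $0.9K-2n$ of the other target columns into $A$. If $|A|\le|\Gamma|/2$, this has probability $e^{-\Omega(K)}$, by Hoeffding's inequality for sampling without replacement. After a union bound, we may assume that $|A|>|\Gamma|/2$ for every $G$ that arises.

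Then $AA=\Gamma$, so each $g\in\Gamma$ has some $\phi(g)\in G$ within distance $2\rho$. Lemma 8(a) gives $\mu(\Gamma)\ge K/(2n)>6\rho$, so $\phi$ is injective. Since $|G|\le|\langle\delta'\rangle|\le|\Gamma|$, it is bijective and $G=\langle\delta'\rangle$.

The elements $\phi^{-1}(xy)$ and $\phi^{-1}(x)\phi^{-1}(y)$ of $\Gamma$ are within distance $6\rho$, so they are equal. Hence $\phi$ is an isomorphism. Similarly, $\phi(g_a)=g'_a$ for close columns.

Let $\Gamma$ act on $Q\times Q$ by $(s,s')g=(sg,s'\phi(g))$. By averaging, the orbit $\mathcal O$ of some $(s,s)$ has a fraction at least $1-2\rho/K>1/2$ of its points on the diagonal. Thus $|\mathcal O|<2K$. The first projection maps $\mathcal O$ onto $Q$ with equal fibers, so $|\mathcal O|=K$. The second projection has equal fibers and more than $K/2$ values, so it is also bijective.

Hence $\mathcal O$ is the graph of a permutation $\sigma$ moving at most $2\rho$ states. Its invariance says that $\phi(g)=\sigma^{-1}g\sigma$. ■

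**Reduction.** Let $\mathcal G$ be the event that $\delta$ is mixing and the conclusion of Lemma 14 holds. Let $\mathcal B$ be the event that some rival with transition group different from $\Gamma$ is consistent at time $m+u$.

On $\mathcal G\setminus\mathcal B$, the target is a consistent rival and all consistent rivals have group $\Gamma$. The learner then chooses uniformly among at most $V_m$ automata, one of which is $\delta$. Therefore
$$\hat p_\Gamma(m+u)\ge p_\Gamma(m)-O(K^{-1/5})-\mathbb E[\mathbf 1_{\mathcal G\cap\mathcal B}/V_m].\tag{2}$$
We bound the last term according to the kind of rival. The constant $C$ is taken large enough in each case.

**Near rivals.** Here $\sigma\ne1$. Let $X$ be its support and $j=|X|\in[2,2\rho]$. At least $0.9Kj$ cells of $\delta$ in close columns lead into $X$. By Lemma 7(b), only $o(Kj)$ of them start in $X$. At each of the others,
$$sg'_a=(sg_a)\sigma\ne sg_a.$$
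So the rival has at least $Kj/2$ wrong cells. At most $K^j$ permutations have support of size $j$. Lemma 13 with $J=\emptyset$ bounds the contribution by
$$\sum_{j\ge2}K^j\exp\left(-\frac{uj}{48K}\right)=O(K^{-2}).$$

**Far rivals when $n\le K^{1/5}$.** Put
$$r=\Big\lceil\frac1K\sum_ad(g_a,g'_a)\Big\rceil\ge\frac\rho{10}.$$
Choose a uniform set $J$ of $j=\lceil C_1\sqrt K\rceil$ columns, where $C_1$ is a large constant. By Lemma 6 and the mixing of $\delta'$, with probability at least $0.9$ the average matrix of $(g'_a)_{a\in J}$ is within $1/2$ of $\Pi$. With probability at least $2/3$, these columns have at most $3rj$ errors. So some $J$ has both properties. Outside it there are at least $(r-1)K-3rj\ge rK/2$ errors.

For each pair $(J,r)$, apply Lemma 13 to the family of Lemma 9. There are at most $K^j$ sets $J$. Also $n^3+nj+jL=O(K^{0.7})=o(r)$, since $\rho\ge K^{0.8}/L^2$. The contribution is at most
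$$\sum_{r\ge\rho/10}\exp\left(O(rL)-\frac{ur}{48K}\right)=O(K^{-2}).$$

**Far rivals when $n>K^{1/5}$.** Put $\theta=(n/K)^{1/8}\le L^{-9/8}$. Sort the columns with $g'_a\ne g_a$ into at most $2L$ classes, according to the interval $(r/2,r]$ containing $d(g_a,g'_a)$, where $r$ is a power of two.

More than $K/10$ columns have distance above $\rho$. Thus some class with $r>\rho$ has at least $K/(20L)\ge\theta K$ members. Let $r$ be the largest value whose class has at least $\theta K$ members. The set $J_0$ of columns with distance above $r$ then has size at most $2L\theta K=o(K)$.

Let $G=\langle g'_a:a\notin J_0\rangle$. By Lemma 7(c), $G$ is generated by a set $J_1$ of at most $2n$ of these columns, $O(L)$ of which generate a transitive group. Put $J=J_0\cup J_1$.

Outside $J$ there remain at least $\theta K/2$ columns with distance above $r/2$, and at least $K/20$ with distance above $\rho$. So the number of errors outside $J$ is at least
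$$\Delta=K(\theta r+\rho)/40.$$

For each triple $(J_0,J_1,r)$, apply Lemma 13 to the family of Lemma 12. The choice of $(J_0,J_1)$ and the factor $K^{|J|}$ together contribute $\exp(O(\theta KL^2))$, and $\theta KL^2=n\theta L^4\rho$. The family has size $\exp(O(rn\theta^2L^2))$. Hence each value of $r$ contributes at most
$$\exp\left((\theta r+\rho)\Big(O(n\theta L^4)-\frac{u}{960K}\Big)\right).$$
Since $u\ge CK^{7/8}n^{9/8}L^4=CKn\theta L^4$, the sum over the at most $2L$ values of $r$ is $O(K^{-2})$.

Substituting these bounds into (2) proves the theorem for large $K$. Enlarging $C$ covers the remaining values. ■

## Appendix D. Proof of Theorem 2 (lower bound)

**Counting.** For fixed inputs, the sum of $1/V_m$ over targets is the number of distinct label sequences, which is at most $K^m$. Also $|\mathcal A(\Gamma)|\ge|\Gamma|^KK!/K^K\ge(|\Gamma|/e)^K$. Hence $p_\Gamma(m)\le K^me^{-K(n-1)}$, which gives the first bound.

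**Unseen supports.** Let $m\le K^2L/(200\mu)$, where $\mu=\mu(\Gamma)$. We use a standard coupon-collector fact. After at most $KL/2$ uniform draws from $\Sigma$, the number of unused symbols in a given set of at least $K/2$ symbols tends to infinity in probability. Indeed, its mean is $\Omega(\sqrt K)$ and its variance is at most its mean.

Suppose first that $|\Gamma|\le100K$. A point stabilizer has order at most $100$, so there is a base of size at most $7$, and $\mu\ge K/7$. Thus $m\le KL/2$. Permuting the columns of unused symbols shows that $V_m\to\infty$ in probability.

Suppose now that $|\Gamma|>100K$. Independently of everything else, take a uniformly random $\Gamma$-conjugate $y$ of an element moving $\mu$ states, and let $X$ be its support. By transitivity, the expected number of transitions starting in $X$ is $m\mu/K\le KL/200$. With probability at least $0.99$, there are at most $KL/2$.

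For each $a$, the element $yg_a$ is a column of $\delta$ with probability $(K-1)/(|\Gamma|-1)\le0.01$. So with probability at least $0.98$, there are at least $K/2$ symbols $a$ for which it is not.

The symbols used at successive visits to $X$ can be read from a uniform list independent of $(\delta,y)$. On the two events above, the coupon-collector fact shows that unboundedly many of those $K/2$ symbols are never used from $X$, with probability $1-o(1)$. For each such $a$, replacing $g_a$ by $yg_a$ gives another consistent member of $\mathcal A(\Gamma)$. Hence $p_\Gamma(m)\le0.03+o(1)$. ■

## Appendix E. Proof of Theorem 4 (primitive groups)

The lower bound is Theorem 2.

**Independent observations.** Suppose that the target is mixing. By the proof of Lemma 7(a), the conditional law of the last cell of a run is at least half the uniform law. Using auxiliary randomness, each run therefore supplies an independent uniform cell with probability $1/2$. Let $t\ge8L$. A Chernoff bound shows that, with probability $1-o(1)$, a sample of $48Kt$ transitions supplies at least $t$ independent uniform states in every column.

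Taking $t=\lceil3KL\rceil$ covers every cell with probability $1-o(1)$. So minimum-order ERM succeeds from $O(K^2L)$ transitions for every transitive $\Gamma$. This settles $A_K$ and $S_K$.

**Random bases.** We claim that $t=O(KL/\mu)$ uniform states form a base with probability at least $1-K^{-2}$. For a regular group, any state is a base.

A primitive group is called *large base* if it lies between $A_q^l$ and $S_q\wr S_l$, acting on $l$-tuples of $k$-subsets of a $q$-set, with $k\le q/2$. For every other primitive group, a strictly decreasing chain of successive point stabilizers has length less than $5\log_2K$ (Kelsey and Roney-Dougal, 2022, Theorem 1.1). While the stabilizer is nontrivial, a uniform state shrinks it with probability at least $\mu/K$. A Chernoff bound proves the claim for these groups.

In a large-base group, a 3-cycle in one coordinate shows that $\mu\le3kK/q$. Regard each state as a subset of $lq\le K$ ground points. A uniform state contains exactly one of two given ground points with probability at least $k/q$. Thus $\lceil12KL/\mu\rceil\ge4(q/k)L$ states separate all pairs with probability at least $1-K^{-2}$. An element fixing these states fixes every ground point, which proves the claim.

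**Conclusion.** If every column is observed on a base, then $V_m=1$. Hence $p_\Gamma(m)=1-o(1)$ for some $m=O(K^2L/\mu)$.

A primitive group not containing $A_K$ has order less than $50K^{\sqrt K}$ (Maróti, 2002), and a regular group has order $K$. In both cases Theorem 1 applies, with $u_\Gamma=O(KL)+o(Kn/L)$. By Theorem 2 this is $O(m_\Gamma)=O(K^2L/\mu)$. ■

## Appendix F. Proof of Theorem 5 (sharp constant)

We may take the columns to be independent and uniform, since this changes probabilities by $o(1)$. By monotonicity, assume $\epsilon<1/2$.

**Visits.** Let $c_s=|\{a:s_0g_a=s\}|$. These are the loads when $K$ balls are thrown into $K$ bins. With probability $1-o(1)$, all $c_s\le L$, and the set $Q_0=\{s\ne s_0:c_s=0\}$ has at least $K/3$ elements.

Condition on the values $(s_0g_a)_a$. For each $s$,
$$K^2P_\delta^2(s_0,s)=\sum_b c_{sg_b^{-1}}$$
is a sum of independent variables in $[0,L]$. For all but at most $L$ symbols $b$, the state $sg_b^{-1}$ is uniform on $Q\setminus\{s_0\}$. The mean is therefore $(1+o(1))K$. Hoeffding's inequality with deviation $K^{2/3}$ shows that, with probability $1-o(1)$, we have $P_\delta^2(s_0,s)=(1+o(1))/K$ for all $s$. Since $P_\delta$ is doubly stochastic, the same holds for all higher powers.

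For such a target, the expected number of transitions starting at $s$ in one sequence is
$$\mathbf 1[s=s_0]+\frac{c_s}{K}+(1+o(1))\frac{T-2}{K}.$$
Sequences are independent and $T$ is fixed, so Chernoff bounds apply. With probability $1-o(1)$, among $(1\pm\epsilon)m_0$ transitions every state has at least $(1\pm\epsilon-o(1))\frac32KL$ departures, and every state of $Q_0$ has at most $(1\pm\epsilon+o(1))\frac32KL$.

**Unseen cells.** Generate the input by giving each state an independent infinite list of uniform symbols, and using the next entry at each departure. In each list, mark an initial segment whose length is an independent Poisson variable with mean $(1\pm\epsilon/2)\frac32KL$. Each cell is absent from the marked segments independently, with probability
$$\beta_\pm=K^{-\frac32(1\pm\epsilon/2)}.$$

With the plus sign, all marked entries are used with probability $1-o(1)$. The expected number of pairs of absent cells sharing a column is at most $K^3\beta_+^2=K^{-3\epsilon/2}$. So with probability $1-o(1)$ each column has at most one unseen cell, and is determined.

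With the minus sign, states of $Q_0$ use only marked entries with probability $1-o(1)$. As $K\beta_-\to0$, each column independently has two absent cells in the rows $Q_0$ with probability $\Theta(K^2\beta_-^2)$. The number of such columns is therefore $\Theta(K^{3\epsilon/2})$ with probability $1-o(1)$. In each of them, the two images can be exchanged without affecting the data. The posterior is uniform on consistent automata, so every learner succeeds with probability $o(1)$. ■

## References

Anonymous. Structure, not size: The sample and parameter complexity of state tracking in selective state-space models. Manuscript.

M. Aschbacher and R. Guralnick. Some applications of the first cohomology group. *Journal of Algebra*, 90, 1984.

P. Balister, F. Illingworth, A. Scott, and Y. Tamitegama. Reconstructing groups. arXiv:2612.23357, 2026.

O. Becker and M. Chapman. Stability of approximate group actions: uniform and probabilistic. *Journal of the European Mathematical Society*, 25, 2023.

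M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

K. S. Brown. *Cohomology of Groups*. Springer, 1982.

T. Brysiewicz and J. Kim. How to recover a permutation group amidst errors. arXiv:2602.23505, 2026.

D. Huh. Open problem: Separating geometric and algorithmic compression via Cayley-table completion. arXiv:2605.29885, 2026.

V. Kelsey and C. M. Roney-Dougal. On relational complexity and base size of finite primitive groups. *Pacific Journal of Mathematics*, 318, 2022.

W. Kimmerle, R. Lyons, R. Sandling, and D. N. Teague. Composition factors from the group ring and Artin's theorem on orders of simple groups. *Proceedings of the London Mathematical Society*, 60, 1990.

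X. Li. Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel-Ruffini threshold for the Natarajan dimension. arXiv:2610.18154, 2026.

M. W. Liebeck and J. Saxl. Minimal degrees of primitive permutation groups, with an application to monodromy groups of covers of Riemann surfaces. *Proceedings of the London Mathematical Society*, 63, 1991.

A. Maróti. On the orders of primitive groups. *Journal of Algebra*, 258, 2002.

F. Mastrogiacomo. On the minimal degree and base size of finite primitive groups. arXiv:2411.03469, 2024.

A. McIver and P. M. Neumann. Enumerating finite groups. *Quarterly Journal of Mathematics*, 38, 1987.
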